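# On minimizing symmetric set functions under constraints, and on describing all minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rizzi extended the max-back algorithm of Nagamochi–Ibaraki and Queyranne to monotone and consistent maps. It finds one minimum bipartition of an $n$-element set with $O(n^3)$ oracle calls. Goemans and Soto added hereditary constraints. For the same maps we allow an arbitrary family of feasible sets, and find an optimum with $O(2^k n^3+kn^3\log n)$ calls. Here $k$ is the largest number of pairwise disjoint infeasible sets of value at most the optimum. Rizzi's theorem is contained in the case $k=0$, and the base 2 cannot be lowered. When the map is strictly consistent, we describe all minimum bipartitions with $O(n^3\log n)$ calls. Without strictness this takes exponentially many calls. The cubic bound for one unconstrained minimum is not improved.

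**Key words:** max-back order, consistent map, constrained minimum cut, enumeration.

## Main Section

Fix a set $V$ of $n\ge 2$ elements. A *map* $d$ assigns a real number $d(S,T)=d(T,S)$ to each pair of disjoint nonempty subsets of $V$, and is given by an oracle. As in [13], it is *monotone* if enlarging an argument never decreases it. It is *consistent* if, for pairwise disjoint nonempty $A,B,W$,
$$d(A,W)\ge d(B,W)\quad\Longrightarrow\quad d(A,W\cup B)\ge d(B,W\cup A).$$
We call $d$ *strictly consistent* if these two comparisons always have the same outcome ($<$, $=$ or $>$). For example, if $h$ is submodular then
$$d_h(S,T)=h(S)+h(T)-h(S\cup T)$$
is monotone and strictly consistent, and so is every strictly increasing function of $d_h$.

Throughout, $d$ is monotone and consistent. A set $S$ is *nontrivial* if $\emptyset\ne S\ne V$. Its *value* is $f(S)=d(S,V\setminus S)$, which is also the value of the bipartition $\{S,V\setminus S\}$.

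Rizzi [13] minimizes $f$ with $O(n^3)$ calls. Within the same bound, Goemans and Soto [6] minimize $f$ over a family closed under taking subsets, and find all inclusionwise minimal minimizers. We drop the assumption on the family (*constrained bipartition problem*):

> *Given $d$ and a membership oracle for a nonempty family $\mathcal F$ of nontrivial sets, find a member of $\mathcal F$ of least value.*

**Theorem 1** *Let $k$ be the largest number of pairwise disjoint nontrivial sets that lie outside $\mathcal F$ and have value at most $\min_{S\in\mathcal F}f(S)$. The constrained bipartition problem can be solved, without knowing $k$, with $O(2^kn^3+kn^3\log n)$ calls to $d$ and $O(2^kn)$ membership tests.*

The method is to list all bipartitions below a threshold.

**Theorem 2** *Given $\theta$, let $\kappa$ be the largest number of pairwise disjoint nontrivial sets of value at most $\theta$. At most $2^{\kappa-1}(n-\kappa+1)$ bipartitions have value at most $\theta$, and they can be listed with $O(2^\kappa n^3)$ calls.*

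At the minimum value, strict consistency removes the exponential factor.

**Theorem 3** *Let $d$ be monotone and strictly consistent. With $O(n^3\log n)$ calls one can compute a polynomial-size description of all minimum bipartitions. From it they can be listed with polynomial delay and no further calls.*

All three algorithms are deterministic and use the values of $d$ only in comparisons. Their remaining work is polynomial, apart from the factors $2^k$ and $2^\kappa$. These parameters can be as large as $n$. In the next section we show that the base 2 is optimal and that Theorem 3 fails without strictness.

We begin with the tools taken from earlier work. A sequence $P_1,\dots,P_m$ of disjoint nonempty sets, called *blocks*, is a *max-back order* if
$$d(P_i,P_1\cup\dots\cup P_{i-1})\ge d(P_j,P_1\cup\dots\cup P_{i-1})\qquad(2\le i<j\le m).$$
One can prescribe $P_1$ and complete the order greedily with $O(m^2)$ calls. The following is Lemma 1 of [13], applied to the map induced on the blocks.

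**Lemma 1 (Rizzi)** *Let $P_1,\dots,P_m$ be a max-back order with $m\ge2$ and union $U$. If a union of blocks $X$ contains exactly one of $P_{m-1},P_m$, then $d(X,U\setminus X)\ge d(P_m,U\setminus P_m)$.*

Rizzi's algorithm starts from the singletons, repeatedly merges the last two blocks of a max-back order, and returns the best last block seen. For nonempty $R\subseteq V$, put
$$\varphi(R)=\min\{f(S):\emptyset\ne S\subseteq V\setminus R\},\qquad \varphi(V)=\infty .$$
Started with $R$ as one block, his algorithm finds $\varphi(R)$ and a minimizer with $O(|V\setminus R|^3)$ calls.

The next lemma isolates an argument of Goemans and Soto (Lemma 9 in the arXiv version of [6]).

**Lemma 2** *If neither of the nontrivial sets $X,Y$ contains the other, then $f(X\setminus Y)\le f(X)$ or $f(Y\setminus X)\le f(Y)$.*

*Proof:* We may assume that $Z=X\cap Y$ is nonempty and, by symmetry, that $d(Y\setminus X,Z)\ge d(X\setminus Y,Z)$. Monotonicity gives $d(V\setminus X,Z)\ge d(X\setminus Y,Z)$. Consistency then gives $f(X)\ge f(X\setminus Y)$. $\square$

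Fix a threshold condition, either $f(S)\le\theta$ or $f(S)<\theta$. Call a nontrivial set *cheap* if it satisfies the condition. A *core* is an inclusionwise minimal cheap set. By Lemma 2, distinct cores are disjoint. Hence the number of cores is the largest number of pairwise disjoint cheap sets.

Suppose that $V$ is partitioned into at least three blocks, and that no block is cheap except possibly one, the *root*. A *merge step* computes a max-back order starting at the root and merges its last two blocks. The root is unchanged. By Lemma 1, every cheap union of blocks is still a union of blocks afterwards.

The next procedure is the threshold version of those in [10] and [6].

**Lemma 3** *All cores can be found with $O(n^3)$ calls.*

*Proof:* We first find the cores disjoint from a given nontrivial set $R$. Start with root $R$ and all other elements as singletons. We maintain that every core still to be found is a union of non-root blocks.

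If a non-root block is cheap, it contains a core still to be found, and so equals that core. Report it and add it to the root. The invariant survives because cores are disjoint. If no non-root block is cheap, perform a merge step, or stop if fewer than two non-root blocks remain. There are at most $n$ steps.

Apply this with $R$ a singleton. If no core is found, there is no cheap set, since cheap sets are closed under complementation. Otherwise apply it again with $R$ equal to one of the cores found. $\square$

The key to Theorems 1 and 2 is the following lemma. We derive the theorems from it first and prove it afterwards.

**Lemma 4** *Suppose that $R\subseteq V$ meets every cheap set, and let $\emptyset\ne S\subsetneq R$. The cheap sets $X$ with $X\cap R=S$ form a chain under inclusion. The whole chain can be listed with $O(n^3)$ calls.*

A cheap set and its complement both meet $R$, so these chains contain all cheap sets. Each chain has at most $n-|R|+1$ members. Thus all cheap sets can be listed with $O(2^{|R|}n^3)$ calls.

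*Proof of Theorem 2:* Find the $\kappa$ cores and let $R$ consist of one element from each. Apply Lemma 4 once for each unordered bipartition of $R$. $\square$

In Theorem 1 the right threshold is unknown. We raise it in rounds, choosing the representatives so that each round produces an additional core.

For a core $K$ and a nonempty $H\subseteq K$, write $\varphi_K(H)=\varphi((V\setminus K)\cup H)$. This is the least value of a nonempty subset of $K\setminus H$. An element $r\in K$ is *central* if it maximizes $\varphi_K(\{r\})$.

**Lemma 5** *A central element of a core $K$ can be found with $O(|K|^3\log n)$ calls.*

*Proof:* Assume $|K|\ge2$. Let $r$ be central and put $\mu=\varphi_K(\{r\})$. Since $K$ is a core, $f(K)<\mu$. The minimal nonempty subsets of $K$ of value less than $\mu$ are pairwise disjoint by Lemma 2, and all contain $r$. So there is exactly one, say $K^*$. It follows that $\varphi_K(H)\ge\mu$ if and only if $H$ meets $K^*$.

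Start with $H=K$. Repeatedly split $H$ into two nearly equal parts and keep a part with the larger $\varphi_K$. The part kept always meets $K^*$, so the last remaining element is central. $\square$

**Algorithm 1** CONSTRAINED_BIPARTITION $(V,d,\mathcal F)$

1. Set $\theta$ to the unconstrained minimum of $f$.
2. Find the cores $K_1,\dots,K_j$ for the condition $f\le\theta$. If one belongs to $\mathcal F$, return it.
3. Let $R$ consist of a central element $r_i$ of each $K_i$, and put $\theta'=\varphi(R)$.
4. Use Lemma 4 to list all sets of value less than $\theta'$. If some belong to $\mathcal F$, return the best of those.
5. Set $\theta\leftarrow\theta'$ and go to step 2.

*Proof of Theorem 1:* Step 4 is legitimate because $R$ meets every set of value less than $\varphi(R)$. Whenever step 2 begins, no member of $\mathcal F$ has value less than $\theta$. Hence any set returned is optimal. For the same reason, $j\le k$ whenever step 3 is reached.

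We claim that step 5 increases the number of cores. At that step $\theta'$ is finite, since $\mathcal F$ is nonempty. Also $\theta'>\theta$, since $R$ meets every $K_i$. Let $C$ be a minimal nonempty subset of $V\setminus R$ of value $\theta'$. It is a core for the condition $f\le\theta'$.

If $C$ misses all the $K_i$, we have $j+1$ disjoint sets of value at most $\theta'$, as claimed. So suppose that $C$ meets $K_i$. Each of these two sets has smaller value than all its nonempty proper subsets. By Lemma 2 one contains the other, and therefore $C\subseteq K_i\setminus\{r_i\}$. Take $u\in C$. Since $r_i$ is central,
$$\varphi_{K_i}(\{u\})\le\varphi_{K_i}(\{r_i\})\le f(C)=\theta' .$$
So $K_i\setminus\{u\}$ contains a core for the condition $f\le\theta'$. It differs from $C$ and is therefore disjoint from $C$. Together with the other $j-1$ old cores, this again gives $j+1$ disjoint sets of value at most $\theta'$. The claim follows.

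Thus step 3 is reached at most once for each $j\le k$. The corresponding round uses $O(2^jn^3+n^3\log n)$ calls and $O(2^jn)$ membership tests. Step 1 and a possible last execution of step 2 add $O(n^3)$ calls and at most $n$ tests. Summing gives the bounds. $\square$

We turn to Lemma 4. An *instance* $(S,T,\mathcal Q)$ consists of disjoint nonempty sets $S,T$ with $R\subseteq S\cup T$, and a partition $\mathcal Q$ of $V\setminus(S\cup T)$ into *free* blocks. Its *solutions* are the cheap sets obtained by adding free blocks to $S$.

The algorithm branches on one free block and advances both branches in lockstep, a device familiar from Even and Shiloach [4]. As soon as one branch finds a cheap set, that set is used to shrink the other branch.

**Algorithm 2** CHAIN $(S,T,\mathcal Q)$

1. If $\mathcal Q$ is empty, report $S$ if it is cheap, and return.
2. Choose $Q\in\mathcal Q$ and form the instances
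$$(S_1,T_1,\mathcal Q_1)=(S\cup Q,\;T,\;\mathcal Q\setminus\{Q\}),\qquad (S_2,T_2,\mathcal Q_2)=(S,\;T\cup Q,\;\mathcal Q\setminus\{Q\}).$$
3. While free blocks remain and neither $S_1$ nor $T_2$ is cheap, perform one merge step in the first instance with root $T_1$, and one in the second with root $S_2$.
4. If $S_1$ is cheap, add to $T_2$ every block of $\mathcal Q_2$ not contained in $S_1$. Otherwise, if $T_2$ is cheap, add to $S_1$ every block of $\mathcal Q_1$ not contained in $T_2$.
5. Call CHAIN on both instances.

*Proof of Lemma 4:* If two cheap sets have the same intersection with $R$, both their differences avoid $R$, so neither difference is cheap. By Lemma 2 the two sets are nested. This proves the first assertion. For the second, run CHAIN on $S$, $R\setminus S$ and the singletons outside $R$.

*Correctness.* Step 2 divides the solutions between the two instances. Free blocks avoid $R$ and so are not cheap. Hence the merge steps are legitimate and preserve the solutions. Each merge step joins two free blocks, or joins a free block to $S_1$ (respectively $T_2$). In both cases the number of free blocks drops by one.

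Suppose that $S_1$ is cheap in step 4. A solution $X$ of the second instance is nested with $S_1$. It avoids $Q\subseteq S_1$, so $X\subseteq S_1$. Thus step 4 loses no solution. The case of a cheap $T_2$ is symmetric under complementation.

*Number of calls.* Let $m=|\mathcal Q|\ge1$, and suppose the loop runs $p-1$ times. Steps 2–4 use at most $c\,p\,m^2$ calls, for an absolute constant $c$. After the loop, each instance has $m-p$ free blocks.

If $S_1$ is cheap, it contains at most $p$ blocks of $\mathcal Q$. So at most $p$ free blocks of the second instance survive step 4. The symmetric statement holds if $T_2$ is cheap instead. If neither is cheap, no free blocks remain. In every case the numbers $m_1,m_2$ of free blocks in the recursive calls satisfy
$$m_1,m_2\le m-p,\qquad m_1+m_2\le m .$$
Consequently
$$m_1^3+m_2^3\le(m-p)(m_1^2+m_2^2)\le m^3-pm^2 .$$
By induction on $m$, CHAIN uses at most $(c+1)m^3+1$ calls. $\square$

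For the rest of this section, $d$ is strictly consistent. A *lattice* is a nonempty family of sets closed under union and intersection. For distinct $s,t\in U\subseteq V$, a *minimum $(s,t)$-set in $U$* minimizes $d(X,U\setminus X)$ subject to $s\in X\subseteq U\setminus\{t\}$.

**Lemma 6** *The minimum $(s,t)$-sets in $U$ form a lattice.*

*Proof:* Let $X,Y$ be two of them, neither containing the other, and put $Z=X\setminus Y$. The value of $X\cap Y$ in $U$ is at least that of $X$. Strict consistency turns this into $d(X\cap Y,Z)\ge d(U\setminus X,Z)$. By monotonicity, $d(Y,Z)\ge d(U\setminus(X\cup Y),Z)$. By consistency, the value of $Y$ in $U$ is at least that of $X\cup Y$. So $X\cup Y$ is minimum. For intersections, exchange $s$ and $t$ and take complements. $\square$

We need some standard facts about a lattice with a maximal chain $C_0\subset\dots\subset C_p$. Call the sets $C_h\setminus C_{h-1}$ its *layers*. For any member $Y$, the set $(Y\cap C_h)\cup C_{h-1}$ is a member, so $Y$ contains or misses each layer. Hence, for members $A\subseteq B$, the sets $A\cup(B\cap C_h)$ form a maximal chain from $A$ to $B$ once repetitions are removed.

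Suppose that $B$ is known and that we can test whether a set is a member containing $A$. Then $A$ is found by *descent*, as in Bixby, Cunningham and Topkis [1]. Scan the layers of $B$ from last to first, deleting a layer whenever the remaining set passes the test. Just before layer $h$ is examined, the current set is $A\cup(B\cap C_h)$, so the scan ends at $A$. Layers known to meet $A$ need no test.

**Lemma 7** *Let $v_1,\dots,v_n$ be a max-back order of the singletons. A maximal chain in the lattice of minimum $(v_{n-1},v_n)$-sets in $V$ can be found with $O(n^2\log n)$ calls.*

*Proof:* We analyse the equality case of Lemma 1, as Xu [15] does for submodular functions. Put $V_j=\{v_1,\dots,v_j\}$ and $\rho_j=d(\{v_j\},V_{j-1})$. Let $\mathcal L_j$ be the lattice of minimum $(v_{j-1},v_j)$-sets in $V_j$. By Lemma 1, its members have value $\rho_j$ in $V_j$, and its greatest member is $V_{j-1}$. We build maximal chains for $\mathcal L_2=\{\{v_1\}\},\mathcal L_3,\dots,\mathcal L_n$ in turn.

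*The equality case.* Fix $j\ge3$. It suffices to treat the lattice of complements
$$\mathcal Y_j=\{V_{j-1}\setminus X:X\in\mathcal L_j\},$$
whose least member is $\emptyset$. Let $Y\subseteq V_{j-2}$ be nonempty with last element $v_{i-1}$, so that $2\le i<j$. Monotonicity, Lemma 1 and the max-back rule give
$$d(Y,V_{j-1}\setminus Y)\ \ge\ d(Y,V_i\setminus Y)\ \ge\ \rho_i\ \ge\ d(V_{i-1},\{v_j\})\ \ge\ d(Y,\{v_j\}).\tag{1}$$
Apply strict consistency with $A=V_{j-1}\setminus Y$, $B=\{v_j\}$ and $W=Y$. It shows that $Y\in\mathcal Y_j$ if and only if the two ends of (1) are equal. Equivalently, $Y$ lies in both of the families
$$\mathcal A_{ij}=\{Y\in\mathcal L_i: d(Y,\{v_j\})=\rho_i\},\qquad \mathcal B_{ij}=\{Y\in\mathcal L_i: d(Y,V_{j-1}\setminus Y)=\rho_i\}.$$

*The family $\mathcal A_{ij}$.* By monotonicity and (1), it is closed upwards in $\mathcal L_i$. Now apply the criterion just proved to the max-back order $v_1,\dots,v_i,v_j$. A member $Y$ of $\mathcal L_i$ lies in $\mathcal A_{ij}$ exactly when $V_i\setminus Y$ is a minimum $(v_i,v_j)$-set in $V_i\cup\{v_j\}$. By Lemma 6, $\mathcal A_{ij}$ is closed under intersection. So, if nonempty, it consists of all members of $\mathcal L_i$ containing one member $A_{ij}$.

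*The family $\mathcal B_{ij}$.* Every subset of $V_{j-1}$ separating $v_{i-1}$ from $v_i$ has value at least $\rho_i$ in $V_{j-1}$. So the members of $\mathcal B_{ij}$ are minimum $(v_{i-1},v_i)$-sets in $V_{j-1}$. By Lemma 6, the family is closed under union.

It is also closed downwards in $\mathcal L_i$. To see this, let $Y\in\mathcal B_{ij}$, let $Y'\in\mathcal L_i$ be a proper subset of $Y$, and put $Z=Y\setminus Y'$. The sets $Y$ and $Y'$ have equal values in $V_i$. Strict consistency and monotonicity therefore give
$$d(Y',Z)=d(V_i\setminus Y,Z)\le d(V_{j-1}\setminus Y,Z).$$
By consistency, $d(Y',V_{j-1}\setminus Y')\le d(Y,V_{j-1}\setminus Y)=\rho_i$, and (1) forces equality. So, if nonempty, $\mathcal B_{ij}$ consists of all members of $\mathcal L_i$ contained in one member $B_{ij}$.

*Computing the sets $B_{ij}$.* Let $C_0\subset\dots\subset C_p$ be the known maximal chain of $\mathcal L_i$. We have $B_{i,i+1}=V_{i-1}$. For $j>i+1$, monotonicity and (1) give $\mathcal B_{ij}\subseteq\mathcal B_{i,j-1}$. By (1), a single call tests whether a set with last element $v_{i-1}$ belongs to $\mathcal B_{ij}$. Testing $C_0$ tells whether the family is empty.

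If it is not, we find the *lost* layers, those in $B_{i,j-1}\setminus B_{ij}$, in increasing order. Suppose $B_{ij}\cap C_h$ is known. For $g>h$, the set
$$(B_{ij}\cap C_h)\cup\bigl(B_{i,j-1}\cap(C_g\setminus C_h)\bigr)$$
belongs to $\mathcal B_{ij}$ exactly when no layer with index in $\{h+1,\dots,g\}$ is lost. Binary search on $g$ therefore finds the next lost layer, or shows that there is none. For fixed $i$, each layer is lost at most once as $j$ grows. All the $B_{ij}$ together thus cost $O(n^2\log n)$ calls.

*Assembling the chain.* Call $i$ *active* if $\mathcal A_{ij}\cap\mathcal B_{ij}$ is nonempty. This holds exactly when $B_{ij}$ exists and lies in $\mathcal A_{ij}$, which takes one call to check. If $i'<i$ are active, then $B_{i'j}\cup B_{ij}$ lies in $\mathcal Y_j$ and has last element $v_{i-1}$. Hence $B_{i'j}\subset B_{ij}$. So $\emptyset$ and the sets $B_{ij}$ for active $i$ form a chain ending at the greatest member of $\mathcal Y_j$.

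It remains to refine this chain. Let $B'$ be the predecessor of $B_{ij}$ in it. Any $Y\in\mathcal Y_j$ with $B'\subsetneq Y\subseteq B_{ij}$ has last element $v_{i-1}$, because members with an earlier last element are contained in $B'$. These sets $Y$ are therefore exactly the members of $\mathcal L_i$ between $A'=A_{ij}\cup B'$ and $B_{ij}$. The set $A'$ is one of them, since $\mathcal Y_j$ is a lattice.

Find $A'$ by descent from $B_{ij}$ in $\mathcal L_i$, testing membership in $\mathcal A_{ij}$. Only layers disjoint from $B'$ need a test, so this takes $O(|B_{ij}\setminus B'|)$ calls. The chain of $\mathcal L_i$ then supplies a maximal chain from $A'$ to $B_{ij}$. Over all $i$, the assembly takes $O(n)$ calls for this $j$. $\square$

*Proof of Theorem 3:* Run Rizzi's algorithm until one block remains, and let $\lambda$ be the minimum value. For each bipartition there is exactly one stage at which its sides are unions of blocks and it separates the last two blocks. By Lemma 1, the minimum bipartitions of a stage exist only if its last block has value $\lambda$. In that case they correspond exactly to the members of the lattice of Lemma 7 for the map induced on the blocks.

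For each such stage, find a maximal chain by Lemma 7. Then find by descent, for each block, the least member containing it, if there is one. This takes $O(n^2\log n)$ calls per stage, and there are $n-1$ stages.

Store these sets and the least member of each lattice. By taking unions, one can decide whether some member contains prescribed blocks and avoids other prescribed blocks. Branching on the blocks one at a time therefore lists all members with polynomial delay. $\square$

## Some Applications

We first record three limits of the results, and then turn to applications and related work.

**The count in Theorem 2 is tight within a factor 2.** For $\kappa\ge2$, take a path on $n-\kappa+2$ nodes together with $\kappa-2$ isolated nodes. Let $d(S,T)$ count the edges between $S$ and $T$, and let $\theta=1$. The cores are the two ends of the path and the isolated nodes. At least $2^{\kappa-2}(n-\kappa+1)$ bipartitions are cheap.

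**The base 2 in Theorem 1 is optimal.** We use the classical device of hiding one dependent set in a uniform matroid; see Jensen and Korte [8]. Let $n=2a\ge4$ and $h_0(S)=\min\{|S|,a\}$. For a set $X$ of size $a$, let $h_X$ agree with $h_0$ except that $h_X(X)=a-1$. This is a matroid rank function, so $d_{h_X}$ is monotone and strictly consistent.

Let $\mathcal F$ consist of the sets of size $a$. The only optima are $X$ and $V\setminus X$, and $k=n$. A call on $(S,T)$ can distinguish $d_{h_X}$ from $d_{h_0}$ only if $X\in\{S,T,S\cup T\}$. For uniformly random $X$, an algorithm making $q$ calls therefore succeeds with probability at most $(3q+2)/\binom na$. Hence $\Omega(2^k/\sqrt k)$ calls are needed, even by bounded-error randomized algorithms.

**Strictness is needed in Theorem 3.** In the same example, replace $d_{h_X}(S,T)$ by $\max\{d_{h_X}(S,T),a-1\}$ whenever $S\cup T=V$. The map stays monotone. It also stays consistent: the pairs in the hypothesis of consistency never cover $V$, and the two pairs in its conclusion have the same union. The minimum bipartitions are now $\{X,V\setminus X\}$ and all those with sides of unequal size. Any description of them identifies $\{X,V\setminus X\}$, so computing one takes $\Omega(2^n/\sqrt n)$ calls.

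### Application 1 (the $N$ best bipartitions)

*For any monotone and consistent map, $N$ bipartitions of least values can be found with $O(2^Nn^3)$ calls.* Here $N<2^{n-1}$ and ties are broken arbitrarily.

Start with a singleton $R_1$. For $i=1,\dots,N$, let $X_i$ attain $\varphi(R_i)$, and obtain $R_{i+1}$ by adding one element of $X_i$ to $R_i$. If $R_i=V$ for some $i\le N$, then $n\le N$ and we evaluate every bipartition instead.

Otherwise the $X_i$ define $N$ distinct bipartitions of value at most $\varphi(R_N)$. Lemma 4 with $R=R_N$ lists all bipartitions of value less than $\varphi(R_N)$. The $N$ best bipartitions among these two collections are the answer. For every fixed $N$ this keeps the cubic bound of [13].

### Application 2 (side constraints)

Theorem 1 covers constraints that are not hereditary, such as separating given elements, a prescribed size or parity, or budgets on other criteria. It runs in polynomial time whenever $k=O(\log n)$. For example, suppose the bipartition must split a given set $U$ of at least two terminals. An infeasible set avoids $U$ or contains it, so $k\le|V\setminus U|+1$.

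Oum and Sokołowski [11] handle cardinality constraints for integer-valued symmetric submodular functions when the cut value is bounded. Theorem 1 uses a different parameter and assumes neither integrality nor submodularity.

### Application 3 (symmetric submodular functions)

Max-back orders were used for graphs by Nagamochi and Ibaraki [9], and for symmetric submodular functions by Queyranne [12]. With numerical access to a submodular function, more is known than for general maps:

- The reduction of Chekuri and Quanrud [2], combined with the algorithm of Ene and Nguyen [3], finds one minimum by a randomized method with nearly quadratically many calls.
- The branching method of Vazirani and Yannakakis [14], with submodular minimization as a subroutine, lists cuts in order of value with polynomial delay.
- Xu [15] describes all minimum cuts with $O(n^3)$ calls, using greedy bases and flows.

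These methods add and subtract function values, and rely on the submodular inequality. Theorem 3 obtains a description of all minimum cuts for every monotone and strictly consistent map, at the cost of a factor $\log n$ over [15].

### Application 4 (comparison oracles)

Suppose a symmetric submodular function $g$ can be accessed only by comparing its values on nontrivial sets. Fox and Woodruff [5] minimize $g$ with $O(n^3)$ comparisons, also under hereditary constraints. They use an ordering due to Iwata and Konno [7].

Their Corollary 2.3 states the following. Start at any $v_1$, and let each later $v_i$ minimize $g(\{v_1,\dots,v_{i-1},v\})$ over the remaining elements $v$. Then every set $S$ that avoids $v_1$ and separates $v_{n-1}$ from $v_n$ satisfies
$$2g(S)\ge g(\{v_n\})+\min_{v\in S}g(\{v\}).$$
Applied to blocks, with the root first, this implements a merge step with quadratically many comparisons. Lemma 2 holds for $g$ because $d_g(S,V\setminus S)=2g(S)-g(V)$. Their minimization algorithm supplies a set attaining $\varphi(R)$.

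The proofs of Theorems 1 and 2 and of Application 1 use $d$ in no other way. These three results therefore hold, with the same bounds, for comparisons of values of $g$. A threshold is then specified as the value of a nontrivial set.
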